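# Difference Twice! Recovering Grouped Fixed Effects Under Strong Cross-Sectional Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We recover the latent groups of a linear panel with time-varying grouped fixed effects when the errors are strongly dependent across units. Existing pairwise differencing estimators need uncorrelated errors, and the least squares estimator needs weak dependence. For groups of non-vanishing share, we replace these requirements with the condition that the errors contain no grouped effect of their own. This allows spatial processes and infinitely many common factors, which may be stronger or weaker than the group effects. Groups with as few as two members are covered under a stronger form of the condition. The estimator does not use the number of groups, costs $O(N^2T)$ operations, and coincides with the infeasible regression on the true groups with probability approaching one.

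**Keywords:** panel data, grouped fixed effects, cross-sectional dependence, common factors, exact recovery

**JEL Codes:** C14, C23, C38.

## 1 Introduction

Consider a panel generated by the grouped fixed effects model

$$y_{it}=x_{it}'\theta^0+\alpha^0_{g_i^0t}+v_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1.1}$$

The slope $\theta^0\in\mathbb R^p$, the memberships $g_i^0\in\{1,\dots,G^0\}$, the effects $\alpha^0_{gt}$ and the fixed number of groups $G^0$ are all unknown. Let $W^0_{ij}=\mathbb 1\{g_i^0=g_j^0\}$. Mugnier (2022) constructs polynomial-time pairwise differencing estimators such that

$$\Pr\Big(\max_{i,j}|\widehat W_{ij}-W^0_{ij}|>0\Big)\to0.\tag{1.2}$$

Inference can then proceed as if the groups were observed.

When the effects are constant over time, his Proposition 2.1 leaves the correlation across units free. For the general model (1.1), his Propositions 2.4 and 3.1 assume $\mathbb E(v_{it}v_{jt})=0$ for $i\neq j$. Mugnier (2025) allows smaller groups and slower preliminary estimators, but keeps this assumption and identifies it as the cost of the approach. Chetverikov and Manresa (2022) assume independent units. Bonhomme and Manresa (2015) allow weak dependence, with a known number of large groups and a combinatorial estimator. None of these results covers a common shock to which units respond with different intensities. Section 4.1 shows that one such shock can defeat both pairwise differencing and least squares.

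This paper proves (1.2) without assuming that cross-sectional dependence is weak. Some condition must remain, because a term $\beta_{h_it}$ with finitely many types $h_i$ could be counted either as error or as heterogeneity. When the groups have non-vanishing shares, we only exclude such terms: our condition on the error covariance matrix holds *if and only if* the errors contain no grouped effect (Proposition 4.4). For smaller groups, the condition covers uncorrelated errors, dependence that is weak relative to the group sizes, and pervasive factors added to either. The consistency results of Mugnier (2022) for time-varying effects thus extend to a much larger class of errors. The running time also falls, from $O(N^3T)$ to the order $O(N^2T)$ asked for in Mugnier (2025, Remark 3 of the revised preprint).

The method uses the fact that a difference between two members of a group is pure error, and is therefore nearly orthogonal to the differences between group effects. A first pass cuts the sample into small cells, each inside one group. A compactness argument shows that a bounded number of cells suffices, however many factors there are. A second pass removes the directions in which outcomes vary within cells, and differences again. A common shock survives this only if exposure to it is almost constant on each cell. Such a shock is a grouped effect.

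Several ingredients are borrowed. The first-pass distance extends Mugnier's tetrad statistic and is related to the covariance differences of Bunea et al. (2020). The cells come from the farthest-point rule of Gonzalez (1985). Estimating a within-cluster covariance from nearby observations, and then clustering in the induced metric, goes back to Art et al. (1982). The covering argument resembles the proof of weak regularity for graphs (Lovász, 2012), and the geometry is that of the "parallel pancakes" of Brubaker and Vempala (2008). Our preliminary slope estimator follows the discretization idea of Bonhomme et al. (2022). The contribution here is the recovery theorem under general dependence, together with the characterization of its assumption.

The closest work on clustering under strong dependence posits a factor model. Zhang et al. (2021) tell common factors from cluster-specific ones by their strength. Tang et al. (2024) allow closer clusters than we do, but need known numbers of clusters and factors, and factors that dominate the cluster signal. The preprint arXiv:2612.07692 addresses these restrictions on the factors within a similar mixture-plus-factor model. Our main result assumes no factor model and no eigenvalue gap.

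Section 2 treats the model without covariates and Section 3 adds them. Section 4 gives primitive conditions, explicit tuning parameters and converse results. Section 5 concludes, and the Appendix contains the proofs.

**Notation** Limits are taken as $N\to\infty$ with $T=T_N\to\infty$, and $n:=\min(N,T)$. "Wpa1" means with probability approaching one. For $a,b\in\mathbb R^T$, let $\langle a,b\rangle=a'b/T$ and $\|a\|^2=\langle a,a\rangle$. The usual $\ell_q$ norms are $|\cdot|_q$. For $z\in\mathbb R^L$ and $m\le L/2$, $\operatorname{osc}_m(z)$ is the mean of the $m$ largest entries of $z$ minus the mean of the $m$ smallest. The error made in approximating $z$ by $K$ values is

$$Q_K(z)=\min_{t_1,\dots,t_K\in\mathbb R}\ \frac1L\sum_{k=1}^L\min_{s\le K}|z_k-t_s|.$$

A partition of the units is *pure* if each of its cells lies within one true group.

## 2 The Case Without Covariates

### 2.1 Model

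Set $\theta^0=0$ and stack the observations over time:

$$y_i=\alpha^0_{g_i^0}+v_i\in\mathbb R^T,\qquad i=1,\dots,N.\tag{2.1}$$

### 2.2 Generalized Pairwise Differencing Estimation

Fix a ridge parameter $\eta=\eta_N\in(0,1]$ and an integer $m=m_N$ with $1\le m\le N/2-1$. Given a partition $P$ of the units, let $\dot y_k$ be $y_k$ minus the mean of its cell. For $i\ne j$, define

$$H_P=\Big(I_T+\frac1{\eta NT}\sum_{k=1}^N\dot y_k\dot y_k'\Big)^{-1},\qquad d_P(i,j)=\operatorname{osc}_m\Big(\big(\langle y_k,H_P(y_i-y_j)\rangle\big)_{k\ne i,j}\Big).\tag{2.2}$$

Set $d_P(i,i)=0$, and note that $d_P$ is symmetric. Write $d_0$ for the case where $P$ consists of singletons, so that $H_P=I_T$. For $m=1$, $d_0$ is the tetrad distance of Mugnier (2022).

Given an integer $K\le N$ and a threshold $c>0$, the generalized pairwise differencing (GPWD) estimator has three steps.

1. **Splitting.** Let $i_1=1$. For $s=2,\dots,K$, let $i_s$ maximize $\min_{u<s}d_0(i,i_u)$ among the units not yet chosen. Give each center $i_s$ its own cell, and attach every other unit to a $d_0$-nearest center. Call the resulting partition $\widehat P$.
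2. **Merging.** Link cells $s$ and $u$ if $d_{\widehat P}(i_s,i_u)\le c$. The connected components define $\widehat G$, the labels $\widehat g_i$, and $\widehat W_{ij}=\mathbb 1\{\widehat g_i=\widehat g_j\}$.
3. **Estimation.** Regress $y_{it}$ on estimated group-by-time dummies.

The inner products $\langle y_i,y_k\rangle$ cost $O(N^2T)$ operations. Each distance then costs $O(N)$ by linear-time selection, and at most $NK+K^2$ distances are needed. Applying $H_{\widehat P}$ to the centers and forming the new inner products costs $O(N^2T)$, using the Woodbury formula if $T>N$. The total is $O(N^2T)$ whenever $K\le T$.

### 2.3 Asymptotic Properties

Let $\Sigma$ be a nonrandom positive semidefinite $N\times N$ matrix. The leading choice is $\Sigma_{ij}=\mathbb E\langle v_i,v_j\rangle$. Let $\zeta(v)$ be the larger of

$$\max_{g,h,i,j}|\langle\alpha^0_g-\alpha^0_h,v_i-v_j\rangle|\quad\text{and}\quad\max_{i,j,k,l}\big|\langle v_i-v_j,v_k-v_l\rangle-(\Sigma_{ik}-\Sigma_{il}-\Sigma_{jk}+\Sigma_{jl})\big|.$$

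**Assumption 1** *There are constants $M,\Delta>0$ and $\kappa\in(0,1]$ such that:*

*(a) $\max_i\Sigma_{ii}\le M^2$ and, wpa1, $\Delta\le\|\alpha^0_g-\alpha^0_h\|^2\le M^2$ for all $g\ne h$.*

*(b) $\eta\to0$, $N\eta\to\infty$ and $\zeta(v)=o_p(\eta)$.*

*(c) Wpa1, every group has at least $1+\kappa m$ members.*

Part (a) is the usual boundedness and separation condition. Part (b) is a law of large numbers over time and does not restrict the off-diagonal entries of $\Sigma$. Mugnier's tail, mixing and growth conditions imply it with $\eta=n^{-1/4}$ (Proposition 4.1). In part (c), $m=1$ allows groups of two units, while $m=\lfloor N/2\rfloor-1$ allows any groups of non-vanishing share. None of the constants needs to be known.

Now write $\Sigma=\Gamma+D$, where both terms are positive semidefinite and $D$ is diagonal. The choice $D=0$ is allowed. Let

$$\mathcal Z_N=\{\Gamma a:\ a'\Gamma a\le1\},\qquad\varphi_N(K,\varepsilon)=\sup\{\operatorname{osc}_m(q):\ q\in\mathcal Z_N,\ Q_K(q)\le\varepsilon\}.$$

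An element of $\mathcal Z_N$ lists the units' exposures to a common shock of variance at most one. The function $\varphi_N$ is nondecreasing in both arguments.

**Assumption 2 (No Hidden Groups)** *For some such decomposition and every fixed $K$,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \varphi_N(K,\varepsilon)=0.$$

In words, exposures that nearly take finitely many values must nearly take a single value. For uncorrelated errors, we may take $\Gamma=0$, and then $\varphi_N\equiv0$.

To state the main result, define the noise-free distance

$$d^\ast(i,j)=\operatorname{osc}_m\Big(\big(\langle\alpha^0_{g_k^0},\alpha^0_{g_i^0}-\alpha^0_{g_j^0}\rangle\big)_{k\ne i,j}\Big),$$

and let $\rho_N=\sqrt\eta+(N\eta)^{-1/2}$.

**Proposition 2.1** *Let (2.1) and Assumptions 1 and 2 hold. There are positive constants $K^\ast,c^\ast,C$ with the following property. Put*

$$\delta_N(K)=C\{\varphi_N(K,C\rho_N)+\rho_N\}.$$

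*Wpa1, simultaneously for all $K^\ast\le K\le N$ and $0<c\le c^\ast$:*

*(a) $\widehat P$ and the estimated grouping are pure;*

*(b) $\max_{i\ne j}|d_{\widehat P}(i,j)-d^\ast(i,j)|\le\delta_N(K)$;*

*(c) if $c\ge\delta_N(K)$, then $\widehat W=W^0$.*

*Moreover, $\delta_N(K)\to0$ for each fixed $K$.*

Part (b) says that the second-pass distance behaves as if there were no errors at all. Setting $c=1/K$ gives a path of groupings indexed by $K$, on which the truth occupies an arbitrarily long stretch.

**Corollary 2.2 (Sup-Norm Classification Consistency)** *Under the conditions of Proposition 2.1, let $c=1/K$. There is a nonrandom sequence $\overline K_N\to\infty$ such that (1.2) holds in either of the following cases:*

*(a) $K=K_N\to\infty$ and $K_N\le\overline K_N$;*

*(b) $G^0$ is known, and $K$ is the largest integer not exceeding $N$ for which $\widehat G\le G^0$.*

*In both cases, wpa1, $\widehat G=G^0$ and, after relabeling, $\widehat g_i=g_i^0$ for all $i$.*

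Corollary 4.3 shows that $K=\lceil\log n\rceil$ works in the leading cases.

## 3 Adding Covariates

Return to model (1.1), and let $x_i^s\in\mathbb R^T$ be the path of the $s$th covariate of unit $i$. Given a preliminary estimator $\widehat\theta^1$, apply Steps 1 and 2 to the residuals $y_{it}-x_{it}'\widehat\theta^1$. Then obtain $(\widehat\theta,\widehat\alpha)$ by regressing $y_{it}$ on $x_{it}$ and the estimated group-by-time dummies.

**Assumption 3** *(a) Wpa1, $\max_{i,s}\|x_i^s\|\le M$. (b) $|\widehat\theta^1-\theta^0|_2=o_p(\eta)$.*

Part (a) bounds the mean squares of the covariates, as in Mugnier (2025).

**Proposition 3.1** *Under (1.1) and Assumptions 1–3, the conclusions of Proposition 2.1 and Corollary 2.2 hold.*

Let $(\widetilde\theta,\widetilde\alpha)$ be the infeasible least squares estimator that uses the true groups.

**Corollary 3.2 (Asymptotic Distribution)** *Let Assumptions 1–3 hold, choose $(K,c)$ as in Corollary 2.2, and suppose that $(\widetilde\theta,\widetilde\alpha)$ is unique wpa1. Then, after relabeling, $(\widehat\theta,\widehat\alpha)=(\widetilde\theta,\widetilde\alpha)$ wpa1. Every limit law of the infeasible estimator, at any rate, is therefore shared by the GPWD estimator.*

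This includes the root-$NT$ and root-$N$ normal limits in Mugnier (2022, Corollary 3.2), whenever the infeasible estimator has them. Under strong dependence the infeasible estimator may itself be less precise, and the corollary does not change that.

In the setting of those limit results, where groups have non-vanishing shares, the splitting step also supplies $\widehat\theta^1$. Put $x_i^0=y_i$ and

$$d^\times(i,j)=\max_{0\le s,u\le p}\operatorname{osc}_m\Big(\big(\langle x_k^s,x_i^u-x_j^u\rangle\big)_{k\ne i,j}\Big).$$

Run Step 1 with $d^\times$ to obtain a partition $P^\times$. Let $\widehat\theta^1$ be the slope in the regression of $y_{it}$ on $x_{it}$ and cell-by-time dummies. Let $\widehat\sigma$ be the smallest eigenvalue of $(NT)^{-1}\sum_{i,t}\dot x_{it}\dot x_{it}'$, where dots denote deviations from cell-by-time means.

**Proposition 3.3** *Let (1.1) and Assumptions 1, 2 and 3(a) hold with $m=\lfloor N/2\rfloor-1$, and let $K\to\infty$. Then wpa1 $P^\times$ is pure and*

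$$\widehat\sigma\,|\widehat\theta^1-\theta^0|_2\le2\sqrt p\,\max_{i,j,\ 1\le s\le p}|\langle x_j^s,v_i\rangle|.$$

Suppose that $N/T^\nu\to0$ for some $\nu>0$, and that the products $x^s_{jt}v_{it}$ have mean zero and satisfy the moment and mixing conditions of Proposition 4.1. The proof of that proposition shows that the maximum is $O_p(T^{-1/3})$. Assumption 3(b) then holds with $\eta=n^{-1/4}$ as soon as $\widehat\sigma\ge n^{-1/13}$ wpa1. This is a rank condition on an observed matrix.

## 4 Scope of the Assumptions

### 4.1 Sufficient Conditions

The first result concerns dependence over time.

**Proposition 4.1** *Suppose that $N/T^\nu\to0$ for some $\nu>0$, the $\alpha^0_{gt}$ are uniformly bounded, $\sup_{N,i,t}\mathbb E|v_{it}|^q<\infty$ for every $q$, and $\mathbb E[(\alpha^0_{gt}-\alpha^0_{ht})v_{it}]=0$. Suppose also that the processes*

$$\{(v_{it}-v_{jt})(v_{kt}-v_{lt})\}_t\quad\text{and}\quad\{(\alpha^0_{gt}-\alpha^0_{ht})(v_{it}-v_{jt})\}_t$$

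*are strongly mixing, with a common bound on the coefficients that decays faster than any power. Then, with $\Sigma_{ij}=\mathbb E\langle v_i,v_j\rangle$, we have $\Pr(\zeta(v)>T^{-1/3})=o(T^{-\delta})$ for every $\delta>0$.*

The second concerns dependence across units. Random loadings are conditioned upon throughout.

**Proposition 4.2** *Let $\Sigma_{ij}=\lambda_i\cdot\lambda_j+E_{ij}+D_{ij}$, where the $\lambda_i$ lie in a Hilbert space, $E$ and $D$ are positive semidefinite, $D$ is diagonal, and*

$$\omega_N:=(2\|E\|_{\rm op}/m)^{1/2}\to0.$$

*Assumption 2 holds in each of the following cases.*

*(a) All $\lambda_i$ are zero. In this case $\varphi_N\le\omega_N$.*

*(b) The empirical distribution of the $\lambda_i$ converges weakly to a law $\mu$ whose support is compact and contains them. Moreover, every functional $\lambda\mapsto h\cdot\lambda$ that takes finitely many values $\mu$-almost surely is $\mu$-almost surely constant.*

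*(c) $\lambda_i=\ell_i+b_{g_i^0}\in\mathbb R^R$, where the $\ell_i$ are i.i.d. with bounded support and bounded density, and the $b_g$ are uniformly bounded. In this case, almost surely for large $N$, $\varphi_N(K,\varepsilon)\le C_0K(\varepsilon+\omega_N)$ for a constant $C_0$, all $\varepsilon>0$ and all $K\le N^{1/3}$.*

Case (a) with $m\asymp N$ contains the weak dependence condition $N^{-1}\sum_{i,j}|\Sigma_{ij}|=O(1)$ of Bonhomme and Manresa (2015). That condition gives $\|\Sigma\|_{\rm op}=O(\sqrt N)$, whereas $o(N)$ is enough here.

Case (b) allows infinitely many factors, and any relation between loadings and groups. Its last condition is automatic when the support of $\mu$ is connected. For example, let $v_{it}=Z_t(s_i)$, where the $Z_t$ are copies of a mean-square continuous random field on a compact connected region, and the sites $s_i$ have a limiting distribution with full support. Case (b) applies with $\lambda_i=Z_1(s_i)\in L^2$, however slowly correlation decays with distance.

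Case (c) allows factors that are correlated with the group effects. Suppose that $y_i=\alpha^0_{g_i^0}+F\ell_i+e_i$, with $\alpha^0$ and $F$ nonrandom and $F'F/T=I_R$. Write $\alpha_g^0=\alpha_g^\perp+Fb_g$ with $F'\alpha_g^\perp=0$. Our results apply to the effects $\alpha_g^\perp$ and the errors $F\lambda_i+e_i$, provided that these satisfy Assumption 1.

**Corollary 4.3 (Explicit Tuning)** *Let Assumption 1 (and Assumption 3, if there are covariates) hold with $\eta=n^{-1/4}$. In cases (a) and (c) of Proposition 4.2, if $\omega_N\log^2n\to0$, then (1.2) holds with $K=\lceil\log n\rceil$ and $c=1/K$.*

Taking $m=1$, $\lambda_i=0$ and $E=0$ covers every process allowed by Corollary 2.5 of Mugnier (2022). The following example shows that the gain does not come from a sharper analysis of the earlier estimators.

**Example.** Let $N=T$ and

$$y_{it}=\mathbb 1\{i\text{ even}\}\,a_t+\lambda_if_t+e_{it}.$$

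Here $a_t$ and $f_t$ are random signs, $e_{it}\sim\mathcal N(0,1)$, $\lambda_i$ is uniform on $[-3,-2]\cup[2,3]$, and all variables are independent. The groups are the even and the odd units, and Corollary 4.3 recovers them.

The tetrad distance equals $\mathbb 1\{g_i^0\ne g_j^0\}+6|\lambda_i-\lambda_j|+o_p(1)$, uniformly in $i,j$. In the limit it is at most $7$ when the two loadings have the same sign, and at least $24$ otherwise. Hence no threshold on it yields $W^0$. Least squares with $G^0=2$ known also fails. Its mean squared residual tends to $1+19/3$ at the true partition, and to $1+1/3$ at the partition by the sign of $\lambda_i$.

### 4.2 Converse Results

Say that the errors *contain a grouped effect* if the following holds along some subsequence. There are constants $J\ge2$ and $\pi>0$, nonrandom labels $h_i\in\{1,\dots,J\}$ each carried by at least $\pi N$ units, and square-integrable random vectors $\beta_1,\dots,\beta_J\in\mathbb R^T$, such that $v_i=\beta_{h_i}+\widetilde v_i$ and, for all $g\ne h$,

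$$\pi\le\mathbb E\|\beta_g-\beta_h\|^2\le\frac1\pi,\qquad\frac1N\sum_{i=1}^N\big|\mathbb E\langle\beta_g-\beta_h,\widetilde v_i\rangle\big|\to0.\tag{4.1}$$

The errors then follow a model of the form (2.1) themselves, with large separated groups and asymptotically orthogonal noise.

**Proposition 4.4** *Let $\Sigma_{ij}=\mathbb E\langle v_i,v_j\rangle$, $\max_i\Sigma_{ii}\le M^2$ and $\liminf m/N>0$. Then Assumption 2 holds if and only if the errors do not contain a grouped effect.*

In factor models, a violation produces an exact observational equivalence with a model that satisfies all our assumptions.

**Proposition 4.5** *Let $N/T^\nu\to0$ for some $\nu>0$, $\eta=n^{-1/4}$ and $m=\lfloor N/2\rfloor-1$.*

*(a) Consider the one-group model $y_{it}=v_{it}=\lambda_i'f_t+e_{it}$. Here $f_t$ is uniform on $\{-1,1\}^R$, $e_{it}\sim\mathcal N(0,1)$, $\lambda_i\sim\mu$ has compact support, and all variables are independent. If $\mu$ violates the last condition of Proposition 4.2(b), then the same data follow (2.1) with $G^0\ge2$ and with Assumptions 1 and 2 satisfied.*

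*(b) No estimator of $G^0$ is consistent under every process that satisfies Assumptions 1 and 2.*

Part (b) explains why $\overline K_N$ in Corollary 2.2 depends on the process. When $G^0$ is unknown, every method needs some further information, such as the rate condition in Corollary 4.3.

## 5 Conclusion

Exact recovery of time-varying grouped fixed effects does not require weak cross-sectional dependence. For groups of non-vanishing share, two rounds of differencing succeed whenever the errors contain no grouped effect of their own.

As in Mugnier (2022), we keep the number of groups and their separation fixed. For groups of vanishing share, we have shown only that Assumption 2 is sufficient. The worst-case bound on $K^\ast$ is large, and the finite sample choice of $(K,\eta)$ remains to be studied.

## A Appendix

We drop the superscript $0$ from $G^0$, $g_i^0$ and $\alpha_g^0$. The $i$th coordinate vector of $\mathbb R^N$ is $\mathbf 1_i$.

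### A.1 Auxiliary Lemmas

The quantity $m\operatorname{osc}_m(z)$ is the maximum of $\sum_{k\in S}z_k-\sum_{k\in U}z_k$ over disjoint sets $S,U$ of size $m$. Hence $\operatorname{osc}_m$ is a seminorm that vanishes on constant vectors and does not increase when entries are deleted. It is bounded by $2|z|_\infty$ and by $\sqrt{2/m}\,|z|_2$.

For $z\in\mathbb R^L$, the gaps $z_{(L+1-s)}-z_{(s)}$ between order statistics, for $s\le L/2$, are nonnegative and nonincreasing in $s$. Their sum is $LQ_1(z)$, and the sum of the first $m$ is $m\operatorname{osc}_m(z)$. Therefore, for $m_0\le m$,

$$\operatorname{osc}_m(z)\ge\frac{m_0}m\operatorname{osc}_{m_0}(z),\qquad2Q_1(z)\le\operatorname{osc}_m(z)\le\frac LmQ_1(z).\tag{A.1}$$

We also use the bound $|Q_K(z)-Q_K(\widetilde z)|\le|z-\widetilde z|_1/L$.

**Lemma A.1 (Covering)** *Let $(a_k)_{k\le N}$ and $(b_k)_{k\le N}$ be families in $\mathbb R^T$ of $\|\cdot\|$-diameter at most $B$, and let $\varepsilon>0$. The units can be divided into at most*

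$$K_B(\varepsilon):=(1+8B^2/\varepsilon)^{2B^4/\varepsilon^2}$$

*classes, such that $Q_1\big((\langle a_k,b_i-b_j\rangle)_{k\le N}\big)\le\varepsilon$ whenever $i$ and $j$ share a class.*

*Proof.* Let $\bar a,\bar b$ be the means of the two families, and let $V=(NT)^{-1}\sum_k(a_k-\bar a)(a_k-\bar a)'$. Its trace is at most $B^2$. Let $\Pi$ project on the eigenvectors of $V$ with eigenvalue above $\varepsilon^2/(2B^2)$. The rank $s$ of $\Pi$ is at most $2B^4/\varepsilon^2$.

The points $\Pi(b_i-\bar b)$ lie in an $s$-dimensional ball of radius $B$. By the volume bound, this ball is covered by at most $(1+8B^2/\varepsilon)^s$ balls of radius $\varepsilon/(4B)$. Assign each unit to one ball containing its point. If $i,j$ share a ball and $w=b_i-b_j$, then

$$Q_1\big((\langle a_k,w\rangle)_k\big)^2\le\langle w,Vw\rangle\le B^2\|\Pi w\|^2+\frac{\varepsilon^2}{2B^2}\|w\|^2\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}2.\qquad\square$$

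**Lemma A.2 (Farthest Points; Gonzalez, 1985)** *Let $d$ be symmetric and nonnegative, with $d(i,i)=0$. Suppose that the units can be divided into at most $K$ classes within which $d\le\delta$. Then Step 1, run with $d$, places every unit within $\delta$ of its center.*

*Proof.* The case $K=N$ is trivial. Otherwise, let $i_{K+1}$ be a non-center farthest from the centers, at distance $r$. For $s<t\le K+1$,

$$d(i_s,i_t)\ge\min_{u<t}d(i_t,i_u)\ge\min_{u<t}d(i_{K+1},i_u)\ge r.$$

Two of these $K+1$ units share a class, so $r\le\delta$. $\square$

Let $\mathcal E$ be the event that the inequalities in Assumptions 1(a) and 1(c) hold and that $\zeta(v)\le\eta$. Then $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $\|v_k-v_l\|^2\le4M^2+1$, so that

$$\|y_k-y_l\|\le B:=3M+1\quad\text{for all }k,l.$$

Put $\tau=4B^3\rho_N$, which tends to zero.

**Lemma A.3 (Representation)** *On $\mathcal E$, let $P$ be any pure partition and let $i\ne j$. Define*

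$$z_k=\langle y_k,H_P(y_i-y_j)\rangle,\qquad A_k=\langle\alpha_{g_k},\alpha_{g_i}-\alpha_{g_j}\rangle,\qquad k=1,\dots,N.$$

*There are $t_0\in\mathbb R$, $q\in\mathcal Z_N$ and $\xi\in\mathbb R^N$ such that*

$$z_k=t_0+A_k+3Bq_k+\xi_k,\qquad\max_{k\ne i,j}|\xi_k|\le\tau,\qquad\frac{|\xi|_1}N\le\tau.\tag{A.2}$$

*Consequently,*

$$|d_P(i,j)-d^\ast(i,j)|\le3B\operatorname{osc}_m(q)+2\tau.\tag{A.3}$$

*If $P$ has at most $K$ cells, then also $Q_K(q)\le\tau$.*

*Proof.* Write $v(a)=\sum_ka_kv_k$. A vector $a$ whose entries sum to zero is a nonnegative combination of the vectors $\mathbf 1_k-\mathbf 1_l$, with total weight $|a|_1/2$. For such $a$, the bound $\zeta(v)\le\eta$ gives

$$\begin{aligned}|\langle\alpha_g-\alpha_h,v(a)\rangle|&\le\eta|a|_1/2,\\ |\langle v_k-v_l,v(a)\rangle-(\Sigma a)_k+(\Sigma a)_l|&\le\eta|a|_1/2,\\ \big|\|v(a)\|^2-a'\Sigma a\big|&\le\eta|a|_1^2/4.\end{aligned}\tag{A.4}$$

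Let $S=(NT)^{-1}\sum_k\dot y_k\dot y_k'$ and $w=H_P(y_i-y_j)$. Then $\|w\|\le B$. Since $s/(1+s/\eta)^2\le\eta/4$ for all $s\ge0$,

$$\frac1N\sum_k\langle\dot y_k,w\rangle^2=\langle w,Sw\rangle\le\frac{\eta B^2}4.\tag{A.5}$$

Put $b_k=\langle\dot y_k,w\rangle/(N\eta)$. By (A.5),

$$|b|_\infty\le|b|_2\le\frac B{2\sqrt{N\eta}},\qquad|b|_1\le\frac B{2\sqrt\eta}.$$

The $b_k$ sum to zero on each cell, and $\alpha_{g_k}$ is constant on each cell. Hence $Sw/\eta=\sum_kb_k\dot y_k=v(b)$. The identity $w+Sw/\eta=y_i-y_j$ now reads

$$w=\alpha_{g_i}-\alpha_{g_j}+v(a),\qquad a:=\mathbf 1_i-\mathbf 1_j-b.$$

The entries of $a$ sum to zero, $|a|_1\le3B/\sqrt\eta$, and $\|v(a)\|\le2B$. By (A.4),

$$a'\Gamma a\le a'\Sigma a\le4B^2+9B^2/4\le9B^2.$$

Thus $q:=\Gamma a/(3B)$ belongs to $\mathcal Z_N$.

Next, expand $z_k-z_1=\langle\alpha_{g_k}-\alpha_{g_1}+v_k-v_1,\ \alpha_{g_i}-\alpha_{g_j}+v(a)\rangle$. By (A.4), it differs from $A_k-A_1+(\Sigma a)_k-(\Sigma a)_1$ by at most

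$$\eta(1+|a|_1)\le4B\sqrt\eta.$$

Moreover, $(\Sigma a)_k=3Bq_k+D_{kk}a_k$, where

$$|D_{kk}a_k|\le\frac{B^3}{2\sqrt{N\eta}}+B^2\,\mathbb 1\{k\in\{i,j\}\}.$$

Since $1/N\le(N\eta)^{-1/2}$, this proves (A.2) with $t_0=z_1-A_1-(\Sigma a)_1$. The properties of $\operatorname{osc}_m$ then give (A.3).

Finally, $\langle\dot y_k,w\rangle$ is $z_k$ minus its cell mean, and $t_0+A_k$ is constant on cells. By (A.2) and (A.5), the vector $3Bq$ is within mean absolute distance $B\sqrt\eta/2+\tau\le2\tau$ of a vector that is constant on cells. Hence $Q_K(q)\le\tau$. $\square$

### A.2 Proof of Proposition 2.1

We work on $\mathcal E$, with $N$ larger than a nonrandom constant that does not depend on $K$ or $c$. The argument is deterministic, so it applies to data-dependent partitions.

**Step 1: there is $c^\ast>0$ such that $d_P(i,j)>c^\ast$ whenever $P$ is pure and $g_i\ne g_j$.**

By Assumption 2, choose $\varepsilon_1>0$ such that $3B\varphi_N(G,\varepsilon_1)<\kappa\Delta/3$ for large $N$. Set $c^\ast=\min(\varepsilon_1,\kappa\Delta/3)$.

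Let $g_i\ne g_j$, and use the notation of Lemma A.3. After removing $i$ and $j$, each of their two groups still has at least $m_0:=\lceil\kappa m\rceil$ members, and $m_0\le m$. The values of $A_k$ on these two groups differ by $\|\alpha_{g_i}-\alpha_{g_j}\|^2\ge\Delta$. So (A.1) gives

$$d^\ast(i,j)\ge\kappa\Delta.\tag{A.6}$$

Suppose that $d_P(i,j)\le c^\ast$. Let $t$ be a median of $(z_k)_{k\ne i,j}$. Any two entries of $z$ differ by at most $B^2$, so by (A.1),

$$\frac1N\sum_{k=1}^N|z_k-t|\le\frac{c^\ast}2+\frac{2B^2}N.$$

By (A.2), $3Bq_k=(t-t_0-A_k)+(z_k-t)-\xi_k$. The first term takes at most $G$ values. Hence, for large $N$,

$$Q_G(q)\le\frac13\Big(\frac{c^\ast}2+\frac{2B^2}N+\tau\Big)\le\varepsilon_1.$$

Now (A.3) yields $d^\ast(i,j)\le c^\ast+3B\varphi_N(G,\varepsilon_1)+2\tau<\kappa\Delta$ for large $N$. This contradicts (A.6).

**Step 2: there is $K^\ast$ such that $\widehat P$ is pure for all $K\ge K^\ast$.**

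Choose $\varepsilon_2>0$ such that $3B\varphi_N(1,\varepsilon_2)<c^\ast/2$ for large $N$. Apply Lemma A.1 with $a_k=b_k=y_k$ and $\varepsilon=\varepsilon_2$, and intersect the classes with the true groups. This gives at most $K^\ast:=\lceil GK_B(\varepsilon_2)\rceil$ classes.

Let $i\ne j$ share a class, and apply Lemma A.3 to the partition into singletons. Here $A=0$ and $Q_1(z)\le\varepsilon_2$. Hence $Q_1(q)\le(\varepsilon_2+\tau)/3\le\varepsilon_2$ for large $N$. By (A.3),

$$d_0(i,j)\le3B\varphi_N(1,\varepsilon_2)+2\tau\le c^\ast.$$

By Lemma A.2, every unit is within $d_0$-distance $c^\ast$ of its center. By Step 1, it belongs to the same group as its center.

**Step 3: conclusion.**

Since $\widehat P$ is pure, Step 1 shows that cells from different groups are never linked when $c\le c^\ast$. This proves (a).

Since $\widehat P$ has $K$ cells, Lemma A.3 gives

$$|d_{\widehat P}(i,j)-d^\ast(i,j)|\le3B\varphi_N(K,\tau)+2\tau\quad\text{for all }i\ne j.$$

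This proves (b) with $C=8B^3$.

If $g_i=g_j$, then $d^\ast(i,j)=0$. So all cells of the same group are linked when $c\ge\delta_N(K)$, which proves (c). Finally, $\rho_N\to0$ and Assumption 2 give $\delta_N(K)\to0$ for each fixed $K$. $\square$

### A.3 Proof of Corollary 2.2

Enlarge $K^\ast$ so that $1/K^\ast\le c^\ast$. The quantity $K\delta_N(K)$ is nondecreasing in $K$ and tends to zero for each fixed $K$. Hence $\overline K_N:=\max\{K\le N:K\delta_N(K)\le1\}$ is well defined for large $N$ and diverges. By Proposition 2.1(c), wpa1 every $K\in[K^\ast,\overline K_N]$ returns the true grouping. This proves (a).

In case (b), it follows that the selected $K$ is at least $K^\ast$ wpa1. The output is then pure and has at most $G$ groups, so it is the true grouping. $\square$

### A.4 Proofs of Proposition 3.1 and Corollary 3.2

The residuals equal $\alpha_{g_i}+u_i$, where $u_i=v_i-\sum_sx_i^s(\widehat\theta^1_s-\theta^0_s)$. Assumption 3 gives $\max_i\|u_i-v_i\|=o_p(\eta)$. The differences $\alpha_g-\alpha_h$ and $v_i-v_j$ are uniformly bounded in norm wpa1. By the Cauchy–Schwarz inequality, $\zeta(u)\le\zeta(v)+o_p(\eta)$. Thus $\mathcal E$ holds wpa1 with $u$ in place of $v$, and Sections A.2 and A.3 apply unchanged.

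On the event $\{\widehat W=W^0\}$, the feasible and infeasible regressions are identical up to labels. This gives the corollary. $\square$

### A.5 Proof of Proposition 3.3

Wpa1, each family $(x_k^s)_k$, for $0\le s\le p$, has diameter bounded by a constant. Let $\Theta=(1+|\theta^0|_1)^2$. Apply Lemma A.1 with $\varepsilon=c^\ast/(4\Theta)$ to each of the $(p+1)^2$ ordered pairs of families, and intersect the resulting partitions. This produces a bounded number of classes. Since $N/m\le4$ for $N\ge6$, (A.1) gives $d^\times\le c^\ast/\Theta$ within each class. By Lemma A.2, for large $K$ every unit is within $d^\times$-distance $c^\ast/\Theta$ of its center.

Let $d_0$ be computed from $y_{it}-x_{it}'\theta^0$. Bilinearity and the seminorm property give $d_0\le\Theta d^\times$. Step 1 of Section A.2 then shows that $P^\times$ is pure.

The cell-by-time dummies therefore absorb the group effects, and the normal equations read

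$$\Big(\frac1{NT}\sum_{i,t}\dot x_{it}\dot x_{it}'\Big)(\widehat\theta^1-\theta^0)=\Big(\frac1N\sum_i\langle\dot x_i^s,v_i\rangle\Big)_{1\le s\le p}.$$

Each entry on the right is at most $2\max_{i,j,s}|\langle x_j^s,v_i\rangle|$ in absolute value. $\square$

### A.6 Proof of Proposition 4.1

We use the following consequence of Rio (2017, Theorem 2.2). Let $(Z_t)$ be centered, with moments of every order bounded uniformly in $t$, and with strong mixing coefficients that decay faster than any power. Then $\mathbb E(\sum_{t\le T}Z_t)^{2q}\le C_qT^q$ for every integer $q\ge1$. The constant $C_q$ depends only on $q$ and on the moment and mixing bounds.

The variable $\zeta(v)$ is the maximum of $O(N^4)$ absolute time averages of such processes. Markov's inequality and the union bound give $\Pr(\zeta(v)>T^{-1/3})=O(N^4T^{-q/3})$. Take $q>3(4\nu+\delta)$. $\square$

### A.7 Proofs of Proposition 4.2 and Corollary 4.3

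Take $\Gamma_{ij}=\lambda_i\cdot\lambda_j+E_{ij}$. If $a'\Gamma a\le1$, then $(\Gamma a)_k=h\cdot\lambda_k+(Ea)_k$, where $h=\sum_la_l\lambda_l$ has norm at most one and $|Ea|_2^2\le\|E\|_{\rm op}$. Thus $\operatorname{osc}_m(Ea)$ and $|Ea|_1/N$ are both at most $\omega_N$. It follows that

$$\varphi_N(K,\varepsilon)\le\psi_N(K,\varepsilon+\omega_N)+\omega_N,\tag{A.7}$$

where

$$\psi_N(K,\varepsilon)=\sup\Big\{\max_{k,l}h\cdot(\lambda_k-\lambda_l):\ |h|\le1,\ Q_K\big((h\cdot\lambda_k)_k\big)\le\varepsilon\Big\}.$$

**Case (a).** Here $\psi_N=0$.

**Case (b).** Suppose that $\lim_{\varepsilon\downarrow0}\limsup_N\psi_N(K,\varepsilon)>0$ for some $K$. Along a subsequence, there are then vectors $h_N$ with $|h_N|\le1$, and uniformly bounded sets $U_N$ of at most $K$ points, with two properties. First, $N^{-1}\sum_k\operatorname{dist}(h_N\cdot\lambda_k,U_N)\to0$. Second, the range of $h_N\cdot\lambda$ over the support of $\mu$ has diameter bounded away from zero.

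Pass to a further subsequence along which $h_N\to h$ weakly and the points of $U_N$ converge to those of a finite set $U$. The support of $\mu$ is compact, so $h_N\cdot\lambda\to h\cdot\lambda$ uniformly on it. Weak convergence of the empirical distribution then gives $\int\operatorname{dist}(h\cdot\lambda,U)\,d\mu=0$. By hypothesis, $h\cdot\lambda$ is almost surely constant, and by continuity it is constant on the support. This contradicts the second property. Now apply (A.7).

**Case (c).** For $|h|=1$, a slab $\{\ell:|h\cdot\ell-t|\le s\}$ has probability at most $C_1s$, for a constant $C_1$. Slabs form a Vapnik–Chervonenkis class. Their empirical frequencies are therefore almost surely within $O(\sqrt{\log N/N})$ of their probabilities, uniformly over slabs (Vapnik and Chervonenkis, 1971).

Let $J\le GN^{1/3}$ and $s=1/(4C_1J)$. For large $N$, any $J$ slabs of half-width $s$ contain at most half of the units. Hence, for all $h$,

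$$Q_J\big((h\cdot\ell_k)_k\big)\ge\frac{|h|}{8C_1J}.$$

Since $h\cdot b_{g_k}$ takes at most $G$ values, $Q_{GK}((h\cdot\ell_k)_k)\le Q_K((h\cdot\lambda_k)_k)$. Therefore, for $K\le N^{1/3}$,

$$\psi_N(K,\varepsilon)\le16C_1GK\varepsilon\max_k|\lambda_k|.$$

The claim follows from (A.7).

**Corollary 4.3.** Here $\rho_N\le2n^{-1/8}$. With $K=\lceil\log n\rceil$, we obtain $K\delta_N(K)=O\big(K^2(n^{-1/8}+\omega_N)\big)\to0$. For large $N$ we also have $K\ge K^\ast$ and $1/K\le c^\ast$. So Proposition 2.1(c), or its extension in Proposition 3.1, applies. $\square$

### A.8 Proof of Proposition 4.4

Equip the square-integrable random vectors in $\mathbb R^T$ with the inner product $\mathbb E\langle\cdot,\cdot\rangle$. Then $\Sigma$ is the Gram matrix of $v_1,\dots,v_N$.

**A grouped effect violates Assumption 2.** Let $f=(\beta_1-\beta_2)/(\mathbb E\|\beta_1-\beta_2\|^2)^{1/2}$ and $t_g=\mathbb E\langle\beta_g,f\rangle$. Then $t_1-t_2\ge\sqrt\pi$. The projection of $f$ on the span of the $v_i$ is some $v(a)$, with $a'\Sigma a\le1$ and $(\Sigma a)_i=\mathbb E\langle v_i,f\rangle$. By (4.1),

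$$\frac1N\sum_i|(\Sigma a)_i-t_{h_i}|\to0.$$

For any admissible decomposition $\Sigma=\Gamma+D$, we have $q:=\Gamma a\in\mathcal Z_N$ and $|Da|_2^2\le M^2a'Da\le M^2$. Hence $N^{-1}\sum_i|q_i-t_{h_i}|\to0$. It follows that $Q_J(q)\to0$, while (A.1) gives

$$\operatorname{osc}_m(q)\ge2Q_1(q)\ge2\pi^{3/2}-o(1).$$

So Assumption 2 fails.

**A violation yields a grouped effect.** If Assumption 2 fails, it fails in particular for $D=0$. By (A.1) and $\liminf m/N>0$, there are $K$, $\delta>0$ and, along a subsequence, vectors $q=\Sigma a$ such that

$$a'\Sigma a\le1,\qquad Q_K(q)\to0,\qquad Q_1(q)\ge\delta.$$

Let $f=v(a)$ and $s^2=\mathbb E\|f\|^2=a'\Sigma a$. Since $|q_i|=|\mathbb E\langle v_i,f\rangle|\le Ms$, we have $\delta/M\le s\le1$.

Choose the $K$ approximating values in $[-M,M]$, and label each unit by a nearest one. Pass to a subsequence along which the values and the shares of the labels converge. Merge labels whose values have the same limit. Reassign the units whose label has limiting share zero to a label with positive limiting share.

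This leaves distinct constants $t_1,\dots,t_J$ and labels $h_i$ with positive limiting shares, such that $N^{-1}\sum_i|q_i-t_{h_i}|\to0$. Because $Q_1(q)\ge\delta$, we have $J\ge2$. Set $\beta_g=t_gf/s^2$ and $\widetilde v_i=v_i-\beta_{h_i}$. Then

$$\mathbb E\|\beta_g-\beta_h\|^2=\frac{(t_g-t_h)^2}{s^2},\qquad\mathbb E\langle\beta_g-\beta_h,\widetilde v_i\rangle=\frac{t_g-t_h}{s^2}\,(q_i-t_{h_i}).$$

So (4.1) holds for a small enough $\pi$. $\square$

### A.9 Proof of Proposition 4.5

**Part (a).** Let $\mathcal U$ be the set of $h\in\mathbb R^R$ for which $h'\lambda$ takes finitely many values $\mu$-almost surely. It is a linear subspace. Let $\Pi$ be the orthogonal projection on it. Then $\Pi\lambda$ has finite support, and by hypothesis this support has at least two points. Write

$$y_{it}=(\Pi\lambda_i)'f_t+\big[((I-\Pi)\lambda_i)'f_t+e_{it}\big].$$

Take the values of $\Pi\lambda_i$ as groups, the first term as the group effect, and the bracket as the error.

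For almost every sequence of loadings, the groups have positive limiting shares. Their effects are bounded, and they are separated wpa1 because $\mathbb Ef_tf_t'=I_R$. The effects are uncorrelated with the new errors because $\Pi(I-\Pi)=0$. Together with Proposition 4.1, this gives Assumption 1.

If $h'(I-\Pi)\lambda$ takes finitely many values, then $(I-\Pi)h\in\mathcal U\cap\mathcal U^\perp=\{0\}$, so this functional is constant. Proposition 4.2(b) therefore gives Assumption 2.

**Part (b).** Let $y_{it}=\delta(-1)^if_t+e_{it}$, with $f_t$ and $e_{it}$ as in part (a) and $R=1$. For fixed $\delta>0$, this is a two-group model with independent errors, and Assumptions 1 and 2 hold. An estimator that is consistent throughout the class must therefore have $\Pr(\widehat G=2)\to1$ for each fixed $\delta$.

By a diagonal argument, $\Pr(\widehat G=2)\to1$ also holds along some sequence $\delta_N\to0$. Along that sequence, the data follow a one-group model with $E_{ij}=\delta_N^2(-1)^{i+j}$, so that $\|E\|_{\rm op}=N\delta_N^2=o(m)$. This model satisfies Assumptions 1 and 2, by Propositions 4.1 and 4.2(a). The estimator is inconsistent under it. $\square$
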